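# A Pooling Proof of the Optimal Auction and Ordering Policy in an Infinite Horizon Inventory-Pricing System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the discounted inventory-pricing problem of van Ryzin and Vulcano (2004). In each period a firm auctions its stock to unit-demand buyers with independent private values and increasing virtual values. It then reorders at a linear cost with zero leadtime. Demand is stationary, the holding cost is convex, and units are neither backordered nor discarded. Van Ryzin and Vulcano showed that a threshold allocation rule with basestock replenishment is optimal, and that at the basestock level the rule is a standard auction with a fixed reserve price. We give a short proof, valid for every initial inventory. Its main step is to run two policies against the same buyers, pool their stock, and split the pool evenly. This proves concavity of the value function with no finite horizon approximation, induction, or case analysis. We also treat free disposal.

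*Subject classifications:* optimal auction; inventory control; basestock policy; sample-path analysis; discrete concavity.

## Introduction

A firm that auctions a replenishable good must decide which bids to accept and how much to reorder. Van Ryzin and Vulcano (2004) answered both questions for a stationary, discounted model with linear ordering cost and convex holding cost. The firm should accept a bid when its virtual value exceeds the opportunity cost of the unit, and then order up to a fixed level. At or below that level, the opportunity cost is the purchase cost, so an ordinary auction with a constant reserve price is optimal.

Most of their proof goes into showing that the value function is concave in the inventory. In this paper we obtain that fact directly. Suppose two firms start with $x-1$ and $x+1$ units, and let $s$ be their combined stock as time passes. Two other firms, each starting with $x$ units, can hold $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ at all times. Together they make the same sales and purchases as the first pair, and they pay no more for storage. This is concavity, and the policy follows from it by comparing marginal values.

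### Literature Review

The model and Theorems 1 and 2 are due to van Ryzin and Vulcano (2004), who build on the finite horizon analysis of Vulcano et al. (2002). Federgruen and Heching (1999) study the list-price counterpart. Huh and Janakiraman (2008) add a fixed ordering cost and show that $(s,S)$ replenishment is optimal for auctions and other sales channels, by verifying a separately established sufficient condition.

The ideas in our argument have precedents. Zhao and Zheng (2000) compare stores holding $n-1$ and $n+1$ units with two stores holding $n$, along sample paths, in a pricing model without replenishment. Rounding a midpoint both ways is a basic device of discrete convex analysis (Favati and Tardella 1990, Murota 2003). The closest argument we know is that of Anunrojwong et al. (2026, Appendix D.2). They round the average of two inventory paths up and down in a finite horizon trading problem with known prices and single-unit trades.

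Our contribution is to show that this construction proves the van Ryzin–Vulcano theorem. Two observations make it apply. An auction becomes a sequence of single-unit steps if units are handed over one buyer at a time. And the rounding needs no knowledge of the future, so it can be applied to adaptive policies over the whole infinite horizon.

### Overview

Section 1 gives the model and the theorems, and §2 proves them. Section 3 treats disposal. Section 4 compares the proof with the alternatives, and §5 concludes.

### Notation

We write $\mathbb Z_+$ for the nonnegative integers and $v_{(1)}\ge v_{(2)}\ge\cdots$ for the ranked components of a vector $v$. The words *increasing* and *decreasing* are meant weakly. For a function $G$ on $\mathbb Z_+$, let $\Delta G(j)=G(j)-G(j-1)$. We call $G$ concave if $\Delta G$ is decreasing, and convex if $-G$ is concave.

## 1. Optimal Auctions, the Model, and the Main Results

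### 1.1. A Result from the Theory of Optimal Auctions

Suppose that risk-neutral buyers each want one unit. Their private values are independent draws from a strictly increasing distribution $F$ with continuous density $f$ on $[0,\bar v]$. The *virtual value* is

$$J(v)=v-\frac{1-F(v)}{f(v)}.$$

**Assumption 1.** $J$ is strictly increasing.

Let $q_i\in\{0,1\}$ indicate that buyer $i$ receives a unit. In a Bayesian equilibrium of any mechanism with voluntary participation, expected revenue is at most

$$E\Big[\sum_i J(v_i)q_i\Big],\tag{1}$$

with equality if a buyer of value zero has zero expected surplus (Myerson 1981, Maskin and Riley 1989). The same holds when the number of buyers is random, is independent of the values, and has a commonly known distribution (McAfee and McMillan 1987). As in the original paper, (1) lets us state the firm's problem in terms of allocations alone.

### 1.2. The Inventory-Pricing Model

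The firm begins a period with $x\in\mathbb Z_+$ units. A random number $N\le M$ of buyers arrive, where $EN>0$, with values $v$ as in §1.1. The pairs $(N,v)$ are i.i.d. across periods.

The firm awards $k=\sum_iq_i\le x$ units and then orders $y\in\mathbb Z_+$ units at unit cost $c\ge0$. The order arrives at once, so the next period begins with $x-k+y$ units. The profit of the period is

$$\sum_{i=1}^N J(v_i)q_i-cy-h(x-k+y),\tag{2}$$

where the holding cost $h$ is convex and strictly increasing. Profits are discounted by a factor $\alpha\in(0,1)$. A *policy* chooses $(q,y)$ in each period as a function of the current and past draws of $(N,v)$.

### 1.3. Dynamic Programming Formulation

Let $V(x)$ be the supremum of expected discounted profit over all policies that start from $x$. The profit (2) never exceeds $M\bar v-h(0)$, and the firm can always do nothing. Hence

$$-\frac{h(x)}{1-\alpha}\le V(x)\le\frac{M\bar v-h(0)}{1-\alpha}.\tag{3}$$

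We use the principle of optimality in its standard form for one-period profits that are bounded above: the value function satisfies Bellman's equation, and a stationary policy that attains the supremum in that equation is optimal (Strauch 1966; Bertsekas 1995, §3.1). By Assumption 1, any $k$ units awarded should go to the $k$ highest values. The equation therefore reads

$$V(x)=E\Bigg[\sup_{\substack{0\le k\le\min\{x,N\}\\ y\in\mathbb Z_+}}\Big\{\sum_{i=1}^kJ(v_{(i)})+\alpha V(x-k+y)-h(x-k+y)-cy\Big\}\Bigg].\tag{4}$$

This is the program that van Ryzin and Vulcano define in their Equation (5). They state their theorem for a rewriting of it, their Equation (7), which for notational convenience also permits $N<k\le x$ and treats the excess as discarded. The policy in their theorem never discards, and it need not be optimal if that permission is taken literally. We therefore prove the theorem for the program as defined, and give the version with disposal in §3.

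### 1.4. Statement of the Main Theorems

For $j\ge1$, let

$$w_j=\alpha\Delta V(j)-\Delta h(j)$$

be the net value of carrying a $j$th unit into the next period.

**Theorem 1** (van Ryzin and Vulcano 2004). *In the model of §1.2, under Assumption 1, the level*

$$z^*=\max\{j\ge1: w_j>c\}\qquad(z^*=0\text{ if there is no such }j)$$

*is finite, and the following stationary policy is optimal from every initial inventory.*

*Step 1 (Allocation). Go through $k=1,\dots,\min\{x,N\}$. Award a unit to the buyer with value $v_{(k)}$ if*

*(i) $x-k\ge z^*$ and $J(v_{(k)})>w_{x-k+1}$, or*

*(ii) $x-k<z^*$ and $J(v_{(k)})>c$.*

*Stop at the first $k$ for which neither holds.*

*Step 2 (Replenishment). If fewer than $z^*$ units remain, order up to $z^*$. Otherwise do not order.*

Let $\hat c=\inf\{v:J(v)>c\}$, with $\hat c=\bar v$ if the set is empty. Thus $\hat c=J^{-1}(c)$ whenever the inverse is defined.

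**Theorem 2** (van Ryzin and Vulcano 2004). *Under the same assumptions, once the inventory is at most $z^*$, it is optimal in every period to offer the stock on hand in a standard first-price or second-price auction with reserve price $\hat c$, and then to order up to $z^*$.*

## 2. Analysis of the Optimal Policy

We first derive the optimal allocation and then show that the two auctions produce it.

### 2.1. Proof of Theorem 1

**Lemma 1.** *$V(x-1)+V(x+1)\le2V(x)$ for all $x\ge1$.*

**Proof.** Let two firms start with $x-1$ and $x+1$ units and follow arbitrary policies. Each has its own copy of the market, and the draws of $(N,v)$ are the same in both copies. In each period, after the firms have made their decisions, hand over the awarded units one buyer at a time, $i=1,\dots,N$, and then deliver the orders. Let $s$ denote the combined stock of the two firms at any stage. Define two new firms by requiring that at every stage they hold

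$$\lfloor s/2\rfloor\quad\text{and}\quad\lceil s/2\rceil.$$

Both halves start at $x$ and are never negative. At a buyer's turn, $s$ falls by $0$, $1$, or $2$, so each half falls by $0$ or $1$. This fall is the new firm's award to that buyer. When the orders are delivered, $s$ does not fall, so neither half does. The rise is the new firm's order. These decisions depend only on current and past draws, so each new firm follows a feasible policy from $x$.

The halves add up to $s$. Hence the new pair gives each buyer the same total number of units as the old pair, and orders the same total quantity. Its holding cost is no larger, because the even split minimizes $h(a)+h(b)$ subject to $a+b=s$. (If $a\ge b+2$, moving one unit from $a$ to $b$ saves $\Delta h(a)-\Delta h(b+1)\ge0$.)

By (2), the new pair earns at least as much as the old pair in every period of every realization. So the expected discounted profits of the two old policies sum to at most $2V(x)$. Take the supremum over both. $\square$

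**Proof of Theorem 1.** Let $G(z)=\alpha V(z)-h(z)-cz$, so that $\Delta G(j)=w_j-c$. By Lemma 1 and the convexity of $h$, the sequence $w_j$ is decreasing. Also $G(z)\to-\infty$, by (3) and because $h(z)\to\infty$. Hence $z^*$ is finite, $w_j>c$ exactly when $j\le z^*$, and $z^*$ is the smallest maximizer of the concave function $G$.

Suppose $u=x-k$ units remain after the allocation. The last three terms in (4) equal $cu+G(u+y)$. This is maximized at $u+y=\max\{u,z^*\}$, which is Step 2. The resulting value $W(u)=cu+G(\max\{u,z^*\})$ has increments

$$\Delta W(j)=\begin{cases}c,&j\le z^*,\\ w_j,&j>z^*.\end{cases}\tag{5}$$

Thus $\Delta W(j)=\min\{c,w_j\}$, which is decreasing in $j$.

It remains to maximize $\sum_{i\le k}J(v_{(i)})+W(x-k)$ over $k$. The $k$th award changes this objective by

$$J(v_{(k)})-\Delta W(x-k+1),$$

which is decreasing in $k$. So it is optimal to make awards for as long as the change is positive. By (5), this is Step 1. The policy attains the supremum in (4) and is therefore optimal. $\square$

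### 2.2. Proof of Theorem 2

If $x\le z^*$, only case (ii) of Step 1 arises, and Step 2 brings the inventory to $z^*$. Apart from events of probability zero, the optimal allocation therefore serves the buyers with values above $\hat c$, highest first, until the $x$ units run out.

By (1), it suffices to show that each auction has an equilibrium that produces this allocation and gives no surplus to a buyer of value zero. We may assume $x\ge1$. The arguments are classical (Vickrey 1961, Riley and Samuelson 1981, Harstad et al. 1990), and we include them for completeness. In both auctions the $x$ highest bids that meet the reserve win.

**2.2.1. Second-Price Auction.** Winners pay the larger of $\hat c$ and the $(x+1)$st highest bid, with missing bids counted as zero. For a given buyer, let $p$ be the larger of $\hat c$ and the $x$th highest rival bid. He wins if he bids above $p$, loses if he bids below $p$, and pays $p$ whenever he wins. Bidding his value is therefore dominant. This gives the required allocation, and a buyer of value zero gains nothing.

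**2.2.2. First-Price Auction.** Winners pay their bids. If $N\le x$ almost surely, every bid that meets the reserve wins. Buyers with values above $\hat c$ then bid $\hat c$ and the others abstain, as required.

Otherwise, let $P(v)$ be the probability, given that a buyer is present, that fewer than $x$ of his rivals have values above $v$. Then $P$ is continuous and strictly increasing, with $P(\bar v)=1$. Buyers with values below $\hat c$ cannot gain by bidding, so let them abstain. Let the others bid

$$B(v)=\hat c+\int_{\hat c}^{v}\Big(1-\frac{P(t)}{P(v)}\Big)dt,\qquad B(\hat c)=\hat c.$$

The function $B$ is continuous and strictly increasing, so it gives the required allocation. If his rivals follow $B$, a buyer of value $v\ge\hat c$ who bids $B(u)$ expects

$$(v-B(u))P(u)=\int_{\hat c}^{v}P(t)\,dt-\int_u^v\big(P(t)-P(u)\big)\,dt.$$

The last integral is nonnegative for every $u$ and vanishes at $u=v$. So $B(v)$ is a best bid in $[\hat c,B(\bar v)]$, and it is at least as good as abstaining. A bid above $B(\bar v)$ costs more than $B(\bar v)$ and wins no more often. Hence $B$ is an equilibrium, and again a buyer of value zero gains nothing. $\square$

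## 3. An Extension: Free Disposal

**Proposition 1.** *Suppose the firm may also discard units at no cost before it orders. Rank $x$ fictitious buyers of virtual value zero together with the real ones, and read an award to a fictitious buyer as a discard. Then Theorem 1 holds for the enlarged list and the new value function. The level $z^*$ is unchanged, and Theorem 2 holds as stated.*

**Proof.** Add a discarding stage to the proof of Lemma 1. At that stage $s$ does not rise, so neither half does, and the fall in each half is that firm's discard. The rest of §2.1 applies to the enlarged list without change. This proves the first claim, with a value function $\tilde V\ge V$ and corresponding $\tilde G$ and $\tilde z$.

From $x\le\tilde z$, every threshold in every period equals $c\ge0$, so nothing is ever discarded and $\tilde V(x)=V(x)$. Thus $G\le\tilde G$, with equality on $\{0,\dots,\tilde z\}$. The smallest maximizer $\tilde z$ of $\tilde G$ is then also the smallest maximizer of $G$. So $\tilde z=z^*$, and the two optimal policies agree from every $x\le z^*$. $\square$

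Read literally, Equation (7) of van Ryzin and Vulcano allows discarding only after all $N$ buyers have been served. Its value lies between $V$ and $\tilde V$, so the policy of Theorem 2 is optimal for it too, from every $x\le z^*$.

Above $z^*$, a policy that never discards can fail for that equation. Suppose that $\Pr(N=0)>0$ and $h(z)=Kz$ with $K>M\bar v/(1-\alpha)$. A firm with one unit and no buyers can secure zero by discarding the unit, whereas keeping it yields at most $\alpha M\bar v/(1-\alpha)-K<0$. This is why Theorem 1 is stated for (4).

## 4. Comparisons to Earlier Proofs

The original proof of Theorem 1 uses six lemmas. Its Lemma 1 solves the one-period problem for a concave continuation value, and the second half of our §2.1 is a condensed form of that calculation. The other five serve to establish its hypotheses:

- Lemmas 2 and 5 bound the finite horizon values, orders, and profits.
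- Lemma 3 compares optimal decisions at adjacent inventories.
- Lemma 4 proves finite horizon concavity by an induction with eight cases.
- Lemma 6 passes to the infinite horizon.

Here the bound (3) and the pooling argument replace all five.

The inductive route can be shortened with a standard lemma: if $R$ and $W$ are concave sequences, so is $x\mapsto\max_k\{R(k)+W(x-k)\}$ (see, e.g., Murota 2003). This gives the shortest alternative we know. It still requires a proof of that lemma, a proof that the ordering step preserves concavity, an induction on the horizon, and a convergence argument that copes with the unbounded costs. The final comparison of marginal values must then be made as well.

The pooling proof keeps only that final comparison. Lemma 1 compares arbitrary policies, so it does not use Bellman's equation, the existence of optimal decisions, or even the ranking of the bids. It needs only the behavior of $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$ and the convexity of $h$.

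## 5. Conclusions

In the model of van Ryzin and Vulcano, two firms that share their stock evenly can reproduce the combined trade of any two firms with the same total initial stock, at no greater holding cost. This makes the value function concave. The threshold allocation and the basestock rule then follow from marginal values, and the fixed reserve price follows because each unit sold at or below the basestock level is replaced at cost $c$.

## References

Anunrojwong, J., A. Kumar, R. Kumar. 2026. Trading with the STARS: Algorithm design & spectrum of fundamental limits for trading with storage. arXiv:2610.07285.

Bertsekas, D. P. 1995. *Dynamic Programming and Optimal Control*, Vol. 2. Athena Scientific, Belmont, MA.

Favati, P., F. Tardella. 1990. Convexity in nonlinear integer programming. *Ricerca Operativa* **53** 3–44.

Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Oper. Res.* **47** 454–475.

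Harstad, R. M., J. H. Kagel, D. Levin. 1990. Equilibrium bid functions for auctions with an uncertain number of bidders. *Econom. Lett.* **33** 35–40.

Huh, W. T., G. Janakiraman. 2008. Inventory management with auctions and other sales channels: Optimality of $(s,S)$ policies. *Management Sci.* **54** 139–150.

Maskin, E., J. Riley. 1989. Optimal multi-unit auctions. F. Hahn, ed. *The Economics of Missing Markets, Information, and Games*. Oxford University Press, 312–335.

McAfee, R. P., J. McMillan. 1987. Auctions with a stochastic number of bidders. *J. Econom. Theory* **43** 1–19.

Murota, K. 2003. *Discrete Convex Analysis*. SIAM, Philadelphia, PA.

Myerson, R. B. 1981. Optimal auction design. *Math. Oper. Res.* **6** 58–73.

Riley, J. G., W. F. Samuelson. 1981. Optimal auctions. *Amer. Econom. Rev.* **71** 381–392.

Strauch, R. E. 1966. Negative dynamic programming. *Ann. Math. Statist.* **37** 871–890.

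van Ryzin, G., G. Vulcano. 2004. Optimal auctioning and ordering in an infinite horizon inventory-pricing system. *Oper. Res.* **52** 346–367.

Vickrey, W. 1961. Counterspeculation, auctions, and competitive sealed tenders. *J. Finance* **16** 8–37.

Vulcano, G., G. van Ryzin, C. Maglaras. 2002. Optimal dynamic auctions for revenue management. *Management Sci.* **48** 1388–1407.

Zhao, W., Y.-S. Zheng. 2000. Optimal dynamic pricing for perishable assets with nonhomogeneous demand. *Management Sci.* **46** 375–388.
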